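# On the Optimal Number of Columns for Approximating a Gram Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Drineas and Mahoney proved that $O(k/\epsilon^4)$ columns of an $n\times n$ Gram matrix $G$ yield a positive semidefinite matrix $\tilde G_k=CUC^T$ of rank at most $k$ with

$$\|G-\tilde G_k\|_F\le\|G-G_k\|_F+\epsilon\operatorname{tr}G,$$

where $G_k$ is the best rank-$k$ approximation to $G$. In the nontrivial range $k\le\epsilon^{-2}$, later results imply that $O(\sqrt k/\epsilon)$ columns suffice. We show that the optimal number of columns is

$$\Theta\big((k/\epsilon)^{2/3}\big).$$

The upper bound holds in expectation and with high probability. Apart from the chosen columns, our algorithm reads only the diagonal of $G$ and a principal submatrix whose size does not depend on $n$. The lower bound applies to every rank-$k$ matrix in the span of any choice of columns. We also show that reading individual entries instead of columns saves at most a factor $O(\log n)$ in a broad range of parameters. Finally, we determine the optimal number of columns in every Schatten $p$-norm. One approximation attains all of these rates, and the form of the rate changes at $p=2+\sqrt2$.

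## 1 Introduction

### 1.1 Background

A kernel method represents $n$ data points by a symmetric positive semidefinite (SPSD) matrix $G\in\mathbb R^{n\times n}$ of inner products. For large $n$, one often replaces $G$ by $CUC^T$, where $C$ holds $c\ll n$ columns of $G$. Each retained column costs one kernel evaluation per data point, so it is natural to ask how small $c$ can be.

The Nyström method of Williams and Seeger [22] obtains $U$ by inverting the principal submatrix $W$ on the chosen indices. Drineas and Mahoney [11] analyzed the rank-$k$ version $\tilde G_k=CW_k^+C^T$, with columns sampled according to the diagonal of $G$. Their main theorem states that

$$\|G-\tilde G_k\|_\xi\le\|G-G_k\|_\xi+\epsilon\operatorname{tr}G, \tag{1}$$

with $c=O(k/\epsilon^4)$ for $\xi=F$ and $c=O(1/\epsilon^2)$ for $\xi=2$. (The statement in [11] has $G_{ii}^2$ where we have $G_{ii}$. Its proof identifies the error scale with $\|X\|_F^2=\operatorname{tr}G$, where $G=X^TX$, and we follow this scale-invariant reading.)

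Much has been proved since; see [13] for many Nyström bounds. In the spectral norm, ridge leverage score arguments give additional error $\epsilon\operatorname{tr}G$ with $\tilde O(1/\epsilon)$ columns [15, 4], where $\tilde O$ hides logarithmic factors. In the trace norm, about $k/\epsilon$ columns give relative error [14, 19]; see [6, 12] for randomly pivoted Cholesky.

In the Frobenius norm, the strongest results we know of give error $(1+\epsilon')\|G-G_k\|_F$. For this, $\Theta(k/\epsilon')$ columns are necessary and sufficient [10, 5, 14], and Clarkson and Woodruff [7] achieve it with an SPSD matrix $CUC^T$. Bakshi, Chepurko, and Woodruff [1], improving on Musco and Woodruff [16], achieve it from $\tilde O(nk/\epsilon')$ entries of $G$; see [3] for a recent comparison. Since $\|G-G_k\|_F\le\operatorname{tr}G/(2\sqrt k)$, these results give (1) with $O(\sqrt k/\epsilon)$ columns, or with $\tilde O(n\sqrt k/\epsilon)$ entries, when $k\le\epsilon^{-2}$. Both steps in this deduction are sharp, and no Nyström approximation can use asymptotically fewer columns (Section 6.1). Nevertheless, $\sqrt k/\epsilon$ is not optimal.

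### 1.2 Summary of Main Result

Let $\|\cdot\|_{(p)}$ denote the Schatten $p$-norm, let $p_*=2+\sqrt2$, and define

$$\mathcal E_p(k,c)=c^{1/p-1}\min\{1,k/c\}^{\theta(p)},\qquad
\theta(p)=\begin{cases}1,&1\le p\le p_*,\\[2pt] \dfrac{2(p-1)}{p(p-2)},&p_*<p<\infty,\\[6pt] 0,&p=\infty.\end{cases}$$

We give an algorithm that selects at most $c$ columns and returns an SPSD matrix $\tilde G_k=CUC^T$ of rank at most $k$ such that

$$\|G-\tilde G_k\|_{(p)}\le\|G-G_k\|_{(p)}+O\big(\mathcal E_p(k,c)\big)\operatorname{tr}G\qquad\text{for all }1\le p\le\infty. \tag{2}$$

We prove that (2) is optimal up to an absolute constant for every $k$, $c$, and $p$. For the Frobenius norm bound (1) with $k\le\epsilon^{-2}$ and constant failure probability, the comparison is as follows.

| | Columns | Entries read |
|---|---|---|
| Drineas and Mahoney [11] | $O(k/\epsilon^4)$ | $O(nk/\epsilon^4)$ |
| Implied by later work | $O(\sqrt k/\epsilon)$ [7] | $\tilde O(n\sqrt k/\epsilon)$ [1] |
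| Corollary 1 | $O((k/\epsilon)^{2/3})$ | $O(n(k/\epsilon)^{2/3})+\tilde O(\epsilon^{-4})$ |
| Theorems 4 and 5 | $\Omega((k/\epsilon)^{2/3})$ | $\Omega(n(k/\epsilon)^{2/3}/\log n)$ |

The last lower bound assumes that $(k/\epsilon)^{2/3}$ lies between a large multiple of $k\log n$ and a small multiple of $n$. At $p=1$ and $p=\infty$, (2) gives the familiar orders $k/\epsilon$ and $1/\epsilon$. Our contribution lies between these endpoints, and in particular at $p=2$. We have not optimized constants.

### 1.3 Outline of the Paper

Sections 2 and 3 collect notation and the published results that we use. Section 4 contains the algorithm, the main theorem, and its proof. Section 5 proves the lower bounds. Section 6 relates the construction to earlier methods, and Section 7 lists two open problems.

## 2 Review of Relevant Linear Algebra

We write $|x|$ for the Euclidean length of a vector. Singular values $\sigma_j(A)$, and eigenvalues $\lambda_j(A)$ of a symmetric matrix, are listed in nonincreasing order. Lists of singular values and of SPSD eigenvalues are padded with zeros, and $\lambda_j$ means $\lambda_j(G)$.

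The norm $\|A\|_{(p)}$ is the $\ell_p$ norm of the singular values. Thus $\|A\|_{(2)}=\|A\|_F$, and $\|A\|_{(\infty)}=\|A\|_2$ is the spectral norm. At $p=\infty$, expressions containing $p$-th roots are understood as limits. We write $A\preceq B$ when $B-A$ is SPSD.

Weyl's inequality gives

$$\sigma_j(A-B)\ge\sigma_{j+k}(A)\qquad\text{if }\operatorname{rank}(B)\le k. \tag{3}$$

If $G$ is SPSD with unit trace, then $\sum_{j>k}\lambda_j^2\le\lambda_k(1-k\lambda_k)$ and $\lambda_{k+1}\le1/(k+1)$. Hence

$$\|G-G_k\|_F^2\le\frac1{4k},\qquad\|G-G_k\|_{(p)}\le(k+1)^{1/p-1}. \tag{4}$$

We also use the fact that $t\mapsto(t+h)^{1/p}-t^{1/p}$ is nonincreasing on $[0,\infty)$ for $h\ge0$ and $p\ge1$.

## 3 Review of Sparsification and Random Sampling

### 3.1 Review of Deterministic Sparsification

Cohen, Nelson, and Woodruff [8, Section 4] extended the sparsification theorem of Batson, Spielman, and Srivastava [2] from rank to stable rank. We need their result only at constant accuracy.

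**Theorem 1 ([8])** *There is an absolute constant $K_0\ge1$ with the following property. If $\|A\|_2\le1$ and $\|A\|_F^2\le\rho$, where $\rho\ge1$, then a deterministic polynomial-time algorithm finds a nonnegative diagonal matrix $\Theta$ with at most $K_0\rho$ nonzero entries such that $\|A^T\Theta A-A^TA\|_2\le1/2$.*

### 3.2 Review of Matrix Concentration

The next result is the intrinsic-dimension Bernstein inequality [18, Theorem 7.7.1], applied to both tails.

**Theorem 2 ([18])** *Let $E_1,\dots,E_s$ be independent symmetric random matrices with mean zero and $\|E_t\|_2\le L$. Suppose that $\sum_t\mathbf E[E_t^2]\preceq V$, and put $v=\|V\|_2$. For $u\ge\sqrt v+L/3$,*

$$\mathbf{Pr}\Big[\Big\|\sum_tE_t\Big\|_2\ge u\Big]\le\frac{8\operatorname{tr}V}{v}\exp\Big(-\frac{u^2/2}{v+Lu/3}\Big).$$

In Section 5 we use the following bounds from [9]. If $A$ is an $a\times b$ matrix of independent standard Gaussians with $a\ge b$, then each of the inequalities

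$$\sigma_1(A)\le\sqrt a+\sqrt b+t,\qquad\sigma_b(A)\ge\sqrt a-\sqrt b-t \tag{5}$$

fails with probability at most $e^{-t^2/2}$.

## 4 Approximating a Gram Matrix

Throughout this section we normalize $\operatorname{tr}G=1$. For a general nonzero $G$, divide by the trace and multiply the output by it.

### 4.1 A Preliminary Form of the Approximation

Draw $s$ independent indices $i_1,\dots,i_s$ with $\mathbf{Pr}[i_t=i]=G_{ii}$. As in [11], let $S\in\mathbb R^{n\times s}$ have $t$-th column $e_{i_t}$, and let $D$ be diagonal with $D_{tt}=(sG_{i_ti_t})^{-1/2}$. Write

$$W=DS^TGSD=V\Omega V^T,$$

where $\Omega$ holds the positive eigenvalues $\omega_1\ge\omega_2\ge\cdots$. These sum to one. Let $V_j$ and $\Omega_j$ correspond to the first $j$ eigenvalues. For $k\le\operatorname{rank}(W)$, the approximation of [11] is

$$(GSD)\,V_k\Omega_k^{-1}V_k^T\,(GSD)^T.$$

It uses all $s$ sampled columns because $V_k$ is in general dense. We will replace $V_k$ by a matrix $Z$ with $O(r)$ nonzero rows, where $r\ge2k$ is a parameter. The columns of $Z$ will have exactly the correct components along every eigenvector of $W$ whose eigenvalue exceeds a threshold. This confines the error to the lower part of the spectrum.

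### 4.2 The Main Algorithm and the Main Theorem

> **Data:** SPSD matrix $G$ of unit trace, integers $k\ge1$ and $r\ge2k$, and numbers $0<\beta\le1/(2\sqrt r)$ and $0<\delta<1$.
>
> **Result:** SPSD matrix $\tilde G_k=CUC^T$ of rank at most $k$.
>
> - Set $s=\lceil35\beta^{-2}\ln(32/(\beta^3\delta))\rceil$ and form $W=V\Omega V^T$ as in Section 4.1.
> - Set $\mu=\big(\beta^2+\sum_{j>r}\omega_j^2\big)^{1/2}/\sqrt r$. Let $q$ be the number of $\omega_j$ exceeding $\mu$, and let $\ell=\min\{k,q\}$.
> - Split $V=[V_q\ \ V_\perp]$. Let $\Gamma$ be diagonal with entries $\max\{\omega_j/\mu,\sqrt{r\omega_j}\}$ for $q<j\le\operatorname{rank}(W)$.
> - Apply Theorem 1 to $A=[V_q\ \ V_\perp\Gamma]$ with $\rho=3r$, obtaining $\Theta$.
> - Let $Z$ consist of the first $\ell$ columns of $\Theta V_q(V_q^T\Theta V_q)^{-1}$.
> - Let $C$ consist of the columns of $GSD$ indexed by the support of $\Theta$, and let $U$ be the corresponding principal submatrix of $Z\Omega_\ell^{-1}Z^T$. Return $\tilde G_k=CUC^T$, which is zero if $q=0$.

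**Algorithm 1:** The SPARSIFIED APPROXIMATION algorithm.

The algorithm is well defined. By (4) applied to $W$, we have $\mu\le1/r$. Thus the entries of $\Gamma$ are at most one, and $\|A\|_2\le1$. Moreover,

$$\|A\|_F^2\le\sum_j\min\{1,\omega_j^2/\mu^2\}+r\sum_j\omega_j\le3r.$$

Theorem 1 therefore applies. Since $A^TA$ is block diagonal with leading block $I_q$, it gives

$$V_q^T\Theta V_q\succeq\tfrac12I,\qquad\|\Gamma V_\perp^T\Theta V_q\|_2\le\tfrac12. \tag{6}$$

The matrix $C$ has $c\le3K_0r$ columns. The algorithm reads at most $n+s^2+nc$ entries and computes $C$ and $U$ in time $O(nc)+\operatorname{poly}(s)$. As in [11], two passes and $O(n)$ additional space suffice for fixed parameters: the first pass reads the diagonal, and the second stores the sampled columns.

**Theorem 3** *Let $\tilde G_k$ be the output of Algorithm 1. Put $\tau=\|G-G_r\|_F/\sqrt r$ and $\gamma_p=(3r)^{\max\{0,\,1/p-1/2\}}$. With probability at least $1-\delta$, for all $1\le p\le\infty$,*

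$$\|G-\tilde G_k\|_{(p)}\le\Big(\|G-G_k\|_{(p)}^p+2k(48\tau)^p\Big)^{1/p}+72\beta\gamma_p, \tag{7}$$

*and consequently, for an absolute constant $K$,*

$$\|G-\tilde G_k\|_{(p)}\le\|G-G_k\|_{(p)}+K\mathcal E_p(k,r)+74\beta\gamma_p. \tag{8}$$

*If $\delta\le\beta^2$, then the right side of (8) also bounds $\mathbf E\|G-\tilde G_k\|_{(p)}$.*

The exponent $2/3$ can be read from (7). At $p=2$, the first term exceeds $\|G-G_k\|_F$ by at most $O(k/r)\|G-G_r\|_F$. This involves the tail beyond $r$, rather than the tail beyond $k$, and so by (4) it is $O(k/r^{3/2})$.

**Corollary 1** *Let $G$ be SPSD, let $k\ge1$, and let $\epsilon,\delta\in(0,1)$. Each of the following is achieved, in expectation and with probability at least $1-\delta$, by an SPSD matrix $CUC^T$ of rank at most $k$.*

*(a) For every $c\ge1$, the bound (2), using at most $c$ columns and $s\le\operatorname{poly}(c)\log(2/\delta)$.*

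*(b) The bound (1), using $O(\min\{(k/\epsilon)^{2/3},\epsilon^{-2}\})$ columns for $\xi=F$ and $O(1/\epsilon)$ columns for $\xi=2$. In both cases $s=O(\epsilon^{-2}\log(2/(\epsilon\delta)))$.*

*Proof:* Given $r\ge2$, run the algorithm with rank $k'=\min\{k,\lfloor r/2\rfloor\}$ and failure probability $\min\{\delta,\beta^2\}$. If $k'<k$, then (4) gives $\|G-G_{k'}\|_{(p)}\le2r^{1/p-1}\le4\mathcal E_p(k,r)$. Hence (8) holds for every $k$, with $K+4$ in place of $K$.

For (a), take $r=\lfloor c/(3K_0)\rfloor$ and $\beta=r^{-3}$, and use $r^{-2}\le\mathcal E_p(k,r)\le(c/r)^2\mathcal E_p(k,c)$. If this gives $r<2$, then $c$ is bounded by a constant and the zero matrix satisfies (2).

For (b), note that $\mathcal E_2(k,r)=\min\{kr^{-3/2},r^{-1/2}\}$ and $\mathcal E_\infty(k,r)=1/r$. Take the least $r\ge2$ with $(K+4)\mathcal E_p(k,r)\le\epsilon/2$, and take $\beta=\min\{\epsilon/148,1/(2\sqrt r)\}$. Since $r=O(\epsilon^{-2})$, we have $\beta=\Omega(\epsilon)$. ◇

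The failure probability affects only the size of $W$. It does not affect the bound on the number of columns.

### 4.3 Proof of Theorem 3

Let $X=G^{1/2}$ and $Y=XSD$, so that $G=X^TX$ and $W=Y^TY$. Write the thin SVD of $Y$ as $Y=H\Omega^{1/2}V^T$. Partition $H=[H_\ell\ \ H_{\rm mid}\ \ H_\perp]$ after columns $\ell$ and $q$, and let $\Omega_\perp$ hold the eigenvalues after the $q$-th. Any of these blocks may be empty. Put $\nu=\beta/\sqrt r$, and note that

$$\beta^2\le\nu\le\mu\le1/r. \tag{9}$$

We begin by expressing the output in terms of $X$.

**Lemma 1** *Let $R=H_\perp\Omega_\perp^{1/2}V_\perp^TZ$. Then $\tilde G_k=X^TMX$, where*

$$M=(H_\ell+R\Omega_\ell^{-1/2})(H_\ell+R\Omega_\ell^{-1/2})^T.$$

*Furthermore, $\|R\|_2\le1/\sqrt r$ and $\|Y^TR\|_2\le\mu$.*

*Proof:* The rows of $Z$ vanish outside the support of $\Theta$, so $\tilde G_k=X^TYZ\Omega_\ell^{-1}Z^TY^TX$. By construction, $V_q^TZ$ consists of the first $\ell$ columns of $I_q$. Hence $YZ\Omega_\ell^{-1/2}=H_\ell+R\Omega_\ell^{-1/2}$.

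By (6), $\|\Gamma V_\perp^TZ\|_2\le1$. It follows that $\|R\|_2\le\|\Omega_\perp^{1/2}\Gamma^{-1}\|_2\le1/\sqrt r$ and $\|Y^TR\|_2\le\|\Omega_\perp\Gamma^{-1}\|_2\le\mu$. ◇

We now derive the theorem from three lemmas that are proved afterwards. By Lemma 2, with probability at least $1-\delta$,

$$\big|\,|X^Tx|-|Y^Tx|\,\big|\le\beta|x|\qquad\text{for all }x\in\mathbb R^n. \tag{10}$$

By Lemma 3, whenever (10) holds we have

$$-48\tau-36\nu\ \le\ \lambda_j(G-\tilde G_k)\ \le\ \max\{\lambda_{k+j},24\tau\}+4\beta\sqrt{\lambda_{k+j}}+39\nu\qquad(1\le j\le n). \tag{11}$$

Let $j_0$ be the number of $j\ge1$ with $\lambda_{k+j}>24\tau$. Since $r\lambda_{2r}^2\le\|G-G_r\|_F^2=r\tau^2$, we have $j_0+k<2r$. Put $e_j=4\beta\sqrt{\lambda_{k+j}}+39\nu$. The nonzero eigenvalues of $G-\tilde G_k$ fall into four groups.

- A positive eigenvalue with index $j\le j_0$ is at most $\lambda_{k+j}+e_j$.
- A positive eigenvalue with index $j_0<j\le j_0+k$ is at most $24\tau+e_j$.
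- A positive eigenvalue with index $j>j_0+k$ is at most $\lambda_j$, because $\tilde G_k\succeq0$.
- There are at most $k$ negative eigenvalues, because $\operatorname{rank}(\tilde G_k)\le k$. Each has magnitude at most $48\tau+36\nu$.

Thus the singular values of $G-\tilde G_k$, suitably arranged, are bounded entrywise by the sum of two vectors. The first lists each of $\lambda_{k+1},\lambda_{k+2},\dots$ once, together with $2k$ copies of $48\tau$. The second has at most $3r$ nonzero entries and Euclidean length at most

$$4\beta\Big(\sum_j\lambda_j\Big)^{1/2}+39\nu\sqrt{3r}\le72\beta.$$

Its $\ell_p$ norm is therefore at most $72\beta\gamma_p$. The triangle inequality gives (7), and Lemma 4 then gives (8).

For the bound in expectation, $H_\ell^TR=0$ and Lemma 1 give $\|M\|_2\le1+1/(r\mu)\le2/\beta$ for every sample. Hence

$$\|G-\tilde G_k\|_{(p)}\le\|X^T(I-M)X\|_{(1)}\le\|I-M\|_2\|X\|_F^2\le2/\beta.$$

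If $\delta\le\beta^2$, the event that (10) fails contributes at most $2\beta$ to the expectation. This accounts for the constant $74$ in (8).

It remains to prove the three lemmas.

**Lemma 2** *The event (10) has probability at least $1-\delta$.*

*Proof:* Let $\Sigma=XX^T$. We have $YY^T=\frac1s\sum_ty_ty_t^T$, where the $y_t$ are independent unit vectors with $\mathbf E[y_ty_t^T]=\Sigma$. Fix $\eta\in[\beta^2,1]$, and put $z_t=(\Sigma+\eta I)^{-1/2}y_t$ and $\Phi=\mathbf E[z_tz_t^T]$. Then $|z_t|^2\le1/\eta$, $\Phi\preceq I$, and $\operatorname{tr}\Phi\le1/\eta$.

The matrices $E_t=(z_tz_t^T-\Phi)/s$ satisfy $\|E_t\|_2\le1/(\eta s)$ and $\sum_t\mathbf E[E_t^2]\preceq\Phi/(\eta s)$. Let $\Phi'$ be $\Phi$ with its largest eigenvalue raised to one, so that $\operatorname{tr}\Phi'\le2/\beta^2$. Apply Theorem 2 with variance bound $\Phi'/(\eta s)$, with $v=L=1/(\eta s)$, and with $u=\beta/(4\sqrt\eta)\le1/4$. The condition $u\ge\sqrt v+L/3$ holds because $s\beta^2\ge35$. Except with probability $16\beta^{-2}e^{-s\beta^2/35}$, we obtain

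$$\big|\,|X^Tx|^2-|Y^Tx|^2\big|\le\frac{\beta}{4\sqrt\eta}\big(|X^Tx|^2+\eta\big)\qquad\text{for all unit }x. \tag{12}$$

There are at most $2/\beta$ values $\eta=4^i\beta^2\le1$ with $i\ge0$ an integer. By the choice of $s$, (12) holds for all of them with probability at least $1-\delta$.

For a unit vector $x$, put $a=|X^Tx|\le1$ and $b=|Y^Tx|$. If $a\le\beta$, take $\eta=\beta^2$ to get $|a-b|^2\le|a^2-b^2|\le\beta^2/2$. Otherwise take $\eta$ with $\sqrt\eta\le a<2\sqrt\eta$ to get $|a-b|\le|a^2-b^2|/a\le3\beta/4$. ◇

**Lemma 3** *If (10) holds, then so does (11).*

*Proof:* We first bound $\mu$. By (10) and the Courant–Fischer theorem,

$$|\sqrt{\omega_j}-\sqrt{\lambda_j}|\le\beta\qquad\text{for all }j. \tag{13}$$

If $\omega_j\ge4\beta^2$, this gives $\omega_j^2\le16\lambda_j^2$. Otherwise $\omega_j^2\le4\beta^2\omega_j$. Summing over $j>r$ yields $\mu^2\le16\tau^2+5\nu^2$, and so

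$$\mu\le4\tau+3\nu. \tag{14}$$

Let $F=H_\ell\Omega_\ell^{-1/2}$ and $\Pi=I-H_\ell H_\ell^T-H_{\rm mid}H_{\rm mid}^T$. By Lemma 1, $G-\tilde G_k=X^T(I-M)X$, where

$$I-M=H_{\rm mid}H_{\rm mid}^T+\Pi-FR^T-RF^T-R\Omega_\ell^{-1}R^T. \tag{15}$$

For the lower bound, note that $\|Y^TF\|_2\le1$ and $\|F\|_2\le\mu^{-1/2}$. Then (9), (10), and Lemma 1 give

$$\|X^TF\|_2\le1+\beta/\sqrt\mu\le2,\qquad\|X^TR\|_2\le\mu+\nu\le2\mu.$$

The first two terms of (15) are SPSD and $\|\Omega_\ell^{-1}\|_2\le1/\mu$. Hence $G-\tilde G_k\succeq-(4\mu+4\mu+4\mu)I$. Together with (14), this is the lower bound in (11).

For the upper bound, use $-FR^T-RF^T\preceq\mu FF^T+\mu^{-1}RR^T$ in (15) to obtain

$$I-M\preceq H_{\rm mid}H_{\rm mid}^T+QQ^T,\qquad Q=[\sqrt\mu F\ \ \ \Pi\ \ \ R/\sqrt\mu].$$

Therefore $\lambda_j(G-\tilde G_k)\le\sigma_j^2(X^T[H_{\rm mid}\ \ Q])$. The matrix $Q$ has three properties.

- Each of the three blocks of $Y^TQ$ has norm at most $\sqrt\mu$, so $\|Y^TQ\|_2^2\le3\mu$.
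- Since $\mu FF^T+\Pi\preceq I$, we have $\|Q\|_2^2\le1+1/(r\mu)\le2/(r\mu)$. Thus $\beta^2\|Q\|_2^2\le2\nu^2/\mu\le2\nu$.
- The columns of $H_{\rm mid}$ are eigenvectors of $YY^T$ and $H_{\rm mid}^TQ=0$. Thus $Y^TH_{\rm mid}$ and $Y^TQ$ have orthogonal ranges.

Consider unit vectors $(y,z)$ in which the first $\min\{j-1,q-\ell\}$ coordinates of $y$ vanish. They lie in a subspace of codimension at most $j-1$. Put $x=H_{\rm mid}y+Qz$ and $a=\max\{\omega_{k+j},6\mu\}$. The block $H_{\rm mid}$ is empty unless $\ell=k$, so

$$|Y^Tx|^2\le\omega_{k+j}|y|^2+3\mu|z|^2\le a(1-|z|^2/2).$$

By (10) and the Cauchy–Schwarz inequality,

$$|X^Tx|\le\sqrt a\sqrt{1-|z|^2/2}+\sqrt{2\nu}\,|z|+\beta\le\sqrt{a+4\nu}+\beta.$$

Let $a'=\max\{\lambda_{k+j},6\mu\}$. By (13), $\sqrt a\le\sqrt{a'}+\beta$, and hence $\sqrt{a+4\nu}\le\sqrt{a'+4\nu}+\beta$. By (9), $a'+4\nu\le\lambda_{k+j}+10/r$. The Courant–Fischer theorem now gives

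$$\begin{aligned}
\lambda_j(G-\tilde G_k)&\le\big(\sqrt{a'+4\nu}+2\beta\big)^2\\
&\le a'+4\nu+4\beta\sqrt{\lambda_{k+j}}+4\sqrt{10}\,\nu+4\beta^2\\
&\le a'+4\beta\sqrt{\lambda_{k+j}}+21\nu.
\end{aligned}$$

Finally, $a'\le\max\{\lambda_{k+j},24\tau\}+18\nu$ by (14). ◇

**Lemma 4** *Let $T=\|G-G_k\|_{(p)}$ and $x=48(2k)^{1/p}\tau$. Then $(T^p+x^p)^{1/p}-T\le K\mathcal E_p(k,r)$ for an absolute constant $K$.*

*Proof:* Put $y=r\tau$, so that $\sum_{j>r}\lambda_j^2=y^2/r$. By (4), $y\le1$, and we may assume that $y>0$. We have

$$x\le96\,r^{1/p-1}(k/r)^{1/p}y.$$

The quantity to be bounded is at most $x$, which settles $p=\infty$. For finite $p$, concavity shows that it is also at most $x^p/T^{p-1}$. Hence

$$(T^p+x^p)^{1/p}-T\le x(x/T)^a\qquad\text{for every }0\le a\le p-1. \tag{16}$$

Suppose that $p\le2$. Then $y^2/r\le\lambda_r^{2-p}T^p$ and $(r/2)\lambda_r^p\le(r-k)\lambda_r^p\le T^p$. Together these give $T\ge r^{1/p-1}y/\sqrt2$. With $a=p-1$, the right side of (16) is at most $96^2\sqrt2\,r^{1/p-1}(k/r)$.

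Suppose that $p>2$. Hölder's inequality and $\sum_j\lambda_j=1$ give $y^2/r\le T^{p/(p-1)}$, that is, $T\ge r^{1/p-1}y^{2-2/p}$. The right side of (16) is then at most

$$96^{1+a}\,r^{1/p-1}(k/r)^{(1+a)/p}\,y^{1-a(1-2/p)}.$$

Take $a=\min\{p-1,\,p/(p-2)\}$, so that the exponent of $y$ is nonnegative. The two arguments of the minimum agree at $p=p_*$. Thus $a\le1+\sqrt2$ and $(1+a)/p=\theta(p)$. ◇

## 5 Lower Bounds for Approximating a Gram Matrix

Both lower bounds use a matrix with $k$ large eigenvalues above a roughly flat tail of effective length $m$. The next lemma chooses $m$.

**Lemma 5** *There is an absolute constant $\kappa>0$ such that, for every integer $k\ge1$, real $c\ge k$, and $1\le p\le\infty$, some multiple $m$ of $k$ satisfies $12c\le m\le2\cdot10^4c^3$ and*

$$\Delta:=\Big(m+\frac k4\sigma^p\Big)^{1/p}-m^{1/p}\ge\kappa\,m\,\mathcal E_p(k,c),\qquad\text{where }\sigma=\sqrt{\frac m{3c}}\ge2.$$

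*If $p\le p_*$ or $p=\infty$, one may take $m\le13c$.*

*Proof:* If $p\le p_*$ or $p=\infty$, choose $m\in[12c,13c]$. For $p=\infty$, we have $\Delta=\sigma-1\ge1$ and $m\mathcal E_p(k,c)\le13$. For $p\le p_*<4$,

$$\Delta\ge m^{1/p}\Big[\Big(1+\frac k{26c}\Big)^{1/4}-1\Big]\ge\frac{c^{1/p}k}{208c},\qquad m\mathcal E_p(k,c)\le\frac{13c^{1/p}k}{c}.$$

For $p_*<p<\infty$, put $m_0=10^4c(c/k)^{2/(p-2)}\le10^4c^3$ and choose $m\in[m_0,2m_0]$. Since $10^4/3\ge5^5$ and $p/2-1\ge p/5$,

$$\frac{k\sigma^p}{4m}=\frac k{12c}\Big(\frac m{3c}\Big)^{p/2-1}\ge\frac{5^p}{12}\ge2^p.$$

Thus $\Delta\ge m^{1/p}$, and $\Delta/m\ge(2m_0)^{1/p-1}\ge\mathcal E_p(k,c)/(2\cdot10^4)$. ◇

### 5.1 A Lower Bound on the Number of Columns

**Theorem 4** *Let $k,c\ge1$ be integers and let $1\le p\le\infty$. For all sufficiently large $n$ there is a nonzero $n\times n$ SPSD matrix $G$ with the following property. Every matrix $B$ of rank at most $k$ whose range lies in the span of $c$ columns of $G$ satisfies*

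$$\|G-B\|_{(p)}\ge\|G-G_k\|_{(p)}+\frac\kappa2\,\mathcal E_p(k,c)\operatorname{tr}G.$$

*Proof:* Since $\operatorname{rank}(B)\le c$, the case $k>c$ follows from the case $k=c$. So let $k\le c$, take $m$ from Lemma 5, and put $b=m/k$. Let $G$ be block diagonal with $k$ blocks $I_b+J_b$, where $J_b$ is the all-ones matrix, padded with zeros to order $n$. Its nonzero eigenvalues are $b+1$, with multiplicity $k$, and $1$, with multiplicity $m-k$. Its trace is $2m$.

Let $P$ project onto the span of the chosen columns. Then $G(I-P)G$ is the Schur complement of $G^2$ with respect to the chosen indices, padded with zeros. Each block of $G^2$ equals $I_b+(b+2)J_b$. For $\alpha\ge1$, eliminating $t<b$ indices from $I_b+\alpha J_b$ leaves

$$I_{b-t}+\frac{\alpha}{1+t\alpha}J_{b-t},\qquad\text{whose largest eigenvalue is at least }\frac{b+1}{t+1}. \tag{17}$$

At least $k/2$ blocks contain $t\le2c/k$ chosen indices. For these blocks, $t<b$ and $(b+1)/(t+1)\ge m/(3c)=\sigma^2$.

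Since $(I-P)(G-B)=(I-P)G$, at least $k/2$ singular values of $G-B$ are at least $\sigma$. By (3), at least $m-k$ of them are at least one. For finite $p$, it follows that

$$\|G-B\|_{(p)}^p\ge m-k+\frac k2(\sigma^p-1)\ge\|G-G_k\|_{(p)}^p+\frac k4\sigma^p.$$

Because $\|G-G_k\|_{(p)}^p\le m$, the additional error is at least $\Delta$. For $p=\infty$ it is at least $\sigma-1=\Delta$. Lemma 5 completes the proof. ◇

Taking $p=2$ shows that (1) requires $\Omega(\min\{(k/\epsilon)^{2/3},\epsilon^{-2}\})$ columns. This holds even if all of $G$ is known and the output need not be symmetric.

### 5.2 A Lower Bound on the Number of Entries

**Theorem 5** *There is an absolute constant $K_1$ for which the following holds. Let $2\le p\le\infty$, let $1\le k\le c$ and $n\ge3$ be integers, and put $c'=K_1c\ln n$. Assume that $n\ge13c'$ if $p\le p_*$ or $p=\infty$, and that $n\ge2\cdot10^4c'^3$ otherwise. Consider any randomized algorithm that adaptively reads at most $nc$ entries and returns a matrix $B$ of rank at most $k$. There is a nonzero $n\times n$ SPSD matrix $G$ on which, with probability at least $3/4$,*

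$$\|G-B\|_{(p)}\ge\|G-G_k\|_{(p)}+\kappa\,\mathcal E_p(k,c')\operatorname{tr}G.$$

*Proof:* Take $m$, $\sigma$, and $\Delta$ from Lemma 5 applied to $k$ and $c'$. For $K_1\ge22$ we have $256c\ln n\le m\le n$. Put $\alpha=m/(k\ln n)\ge1$.

Let $\Xi\in\mathbb R^{n\times k}$ and $\Psi\in\mathbb R^{n\times m}$ be independent standard Gaussian matrices with rows $\xi_i^T$ and $\psi_i^T$. A subscript $J$ selects the rows in $J$, and a subscript $-i$ deletes row $i$. Let $G$ agree with $\alpha\Xi\Xi^T+\Psi\Psi^T$ off the diagonal, and set every diagonal entry to $13m$. We extend the algorithm to inputs that are not SPSD by returning zero if it exceeds its budget or produces no valid output.

Let $\mathcal A$ be the event that:

1. $|\xi_i|^2\le9k\ln n$ and $|\psi_i|^2\le4m$ for all $i$;
2. $\Psi_J\Psi_J^T\succeq(m/4)I$ whenever $|J|\le4c$;
3. $\|\Psi\|_2\le3\sqrt n$, and $\sigma_k(\Xi_{-i})\ge\sqrt n/2$ for all $i$.

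By (5) and a union bound, $\mathcal A$ fails with probability at most

$$n^{-1}+ne^{-m/2}+n^{4c}e^{-m/32}+e^{-n/2}+ne^{-n/32}<0.01.$$

On $\mathcal A$, the matrix $N=G-\alpha\Xi\Xi^T$ equals $\Psi\Psi^T$ plus a diagonal matrix with entries in $[0,13m]$. Hence $G$ is SPSD and, with $w=22n$,

$$0\preceq N\preceq wI,\qquad\operatorname{tr}N\le\operatorname{tr}G=13mn\le mw. \tag{18}$$

We first show that the algorithm estimates many of the $\xi_i$ poorly. Let $J_i$ be the set of $j\ne i$ for which it reads $G_{ij}$ or $G_{ji}$. Since $\sum_i|J_i|\le2nc$, at least $n/2$ indices have $|J_i|\le4c$. Let $b_i\in\mathbb R^{n-1}$ be row $i$ of $B$ without its diagonal entry, and define $\hat\xi_i=\alpha^{-1}\Xi_{-i}^+b_i$. Let $\mathcal A_i\supseteq\mathcal A$ be the event that conditions 1 and 2 hold for the indices other than $i$.

Fix $i$. Condition on the algorithm's random bits, on $\Xi_{-i}$ and $\Psi_{-i}$, and on all answers received. This determines $J_i$, $\hat\xi_i$, and whether $\mathcal A_i$ holds. Each answer that depends on $(\xi_i,\psi_i)$ is a linear functional of this Gaussian vector, and the functional is determined by earlier answers. By induction on the queries, the conditional law of $(\xi_i,\psi_i)$ is the one obtained by treating $J=J_i$ as fixed and observing $\alpha\Xi_J\xi_i+\Psi_J\psi_i$.

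If $\mathcal A_i$ holds and $|J|\le4c$, then $\xi_i$ is therefore conditionally Gaussian with inverse covariance

$$\Lambda=I_k+\alpha^2\Xi_J^T(\Psi_J\Psi_J^T)^{-1}\Xi_J,\qquad\operatorname{tr}\Lambda\le k+\alpha^2\cdot\frac4m\cdot4c\cdot9k\ln n\le145\alpha c.$$

By the arithmetic–geometric mean inequality, its density is at most $(\operatorname{tr}\Lambda/(2\pi k))^{k/2}$. A ball of radius $\rho$ in $\mathbb R^k$ has volume at most $(2\pi e\rho^2/k)^{k/2}$. With $\rho^2=10^{-6}k^2/(\alpha c)$, we conclude that

$$\mathbf{Pr}\big[\mathcal A_i,\ |J_i|\le4c,\ |\hat\xi_i-\xi_i|\le\rho\big]\le(145e\cdot10^{-6})^{k/2}<\frac1{40}.$$

By Markov's inequality, with probability at least $0.9$ this event occurs for fewer than $n/4$ indices. Thus, with probability at least $0.89$, the event $\mathcal A$ holds and at least $n/4$ indices have $|\hat\xi_i-\xi_i|>\rho$. Assume this from now on.

We next convert these estimation errors into a norm bound. For each such index, condition 3 gives $|b_i-\alpha\Xi_{-i}\xi_i|\ge\alpha\rho\sqrt n/2$. Therefore, if $K_1$ is a large enough constant,

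$$\|\alpha\Xi\Xi^T-B\|_F^2\ge\frac{n^2\alpha^2\rho^2}{16}=\frac{K_1}{16\cdot10^6}\cdot\frac{n^2km}{c'}\ge2k(2\sigma w)^2.$$

The matrix $\alpha\Xi\Xi^T-B=(G-B)-N$ has rank at most $2k$. The triangle inequality for the norm $(\sum_{j\le2k}\sigma_j^2(\cdot))^{1/2}$, together with (18), gives

$$\Big(\frac1{2k}\sum_{j\le2k}\sigma_j^2(G-B)\Big)^{1/2}\ge(2\sigma-1)w\ge\sigma w. \tag{19}$$

Let $T=\|G-G_k\|_{(p)}$. By (3), $\lambda_{j+k}\le\lambda_j(N)\le w$. For finite $p$, (18) then gives $T^p\le mw^p$. Apply (19) and the power mean inequality to the first $2k$ singular values of $G-B$, and apply (3) to the rest. We obtain

$$\|G-B\|_{(p)}^p\ge T^p+2k(\sigma^p-1)w^p\ge T^p+\frac k4\sigma^pw^p.$$

The additional error is thus at least $w\Delta$. For $p=\infty$, the same conclusion follows from (19) and $T\le w$. By Lemma 5 and (18), $w\Delta\ge\kappa\mathcal E_p(k,c')\operatorname{tr}G$. Averaging over the input yields a fixed SPSD matrix on which this happens with probability at least $3/4$. ◇

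For $p=2$, take $c$ to be a small constant multiple of $(k/\epsilon)^{2/3}/\ln n$. This gives the lower bound on entries stated in Section 1.2.

## 6 Discussion Section

### 6.1 Relationship to the Nyström Method

The matrices $CW^+C^T$, $CW_k^+C^T$, and $(CW^+C^T)_k$ all lie between $0$ and $G$ in the semidefinite order. That property alone excludes the rate of Corollary 1, however the columns are chosen. The following is a version of the lower bound of Wang and Zhang [20].

**Proposition 1** *For $1\le k\le c$ there is a nonzero SPSD matrix $G$ such that every $B$ with $0\preceq B\preceq G$ and range in the span of $c$ columns of $G$ satisfies*

$$\|G-B\|_F\ge\|G-G_k\|_F+\frac{\sqrt k}{9c}\operatorname{tr}G.$$

*Proof:* Use the block matrix from the proof of Theorem 4, without padding and with $m$ an arbitrarily large multiple of $k$. Let $X=G^{1/2}$, and let $P$ project onto the span of the chosen columns of $X$. The matrix $X^{-1}BX^{-1}$ lies between $0$ and $I$ and has range inside that of $P$. Hence $B\preceq XPX$.

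It follows that $G-B$ dominates $X(I-P)X$, which is the Schur complement of $G$. By (17) with $\alpha=1$, this matrix has at least $k/2$ eigenvalues that are at least $m/(3c)$. Thus $\|G-B\|_F\ge\sqrt k\operatorname{tr}G/(6\sqrt2\,c)$. Since $\|G-G_k\|_F\le\sqrt m=o(\operatorname{tr}G)$ and $6\sqrt2<9$, the claim holds for large $m$. ◇

Algorithm 1 keeps $\tilde G_k$ positive semidefinite but allows the residual $G-\tilde G_k$ to have up to $k$ small negative eigenvalues. Proposition 1 shows that an indefinite residual is necessary for the improved rate.

### 6.2 Relationship to Relative-Error Decompositions

Several ingredients of our construction come from earlier work.

- Boutsidis, Drineas, and Magdon-Ismail [5] used the sparsification method of [2] for column selection.
- Clarkson and Woodruff [7], and later [1], construct rank-$k$ approximations from a larger subspace whose spectral error is controlled by a Frobenius tail. The threshold $\mu$ plays that role here, and the weights $\Gamma$ are related to ridge leverage scores [15, 16].
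- Wang, Zhang, and Zhang [21] compute $U$ from a principal submatrix larger than $c\times c$, although its size grows with $n$.
- The use of a different distortion at each spectral scale in Lemma 2 is similar to the analysis of Swartworth and Woodruff [17].
- Block matrices like the one in Theorem 4 are standard hard instances [10, 5, 20].

The step that goes beyond these works is (7). Up to sampling error, it bounds the residual by the optimal residual with $2k$ extra singular values of size $O(\|G-G_r\|_F/\sqrt r)$. This one statement yields the optimal rate in every Schatten norm.

There is no conflict with the $\Omega(k/\epsilon')$ lower bound for relative error. That bound is attained by matrices with a long flat tail, whereas $\|G-G_k\|_F$ is of order $\operatorname{tr}G/\sqrt k$ only when a constant fraction of the trace lies in $O(k)$ tail eigenvalues. The estimate $\sqrt k/\epsilon$ combines two worst cases that do not occur together.

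## 7 Conclusion

We have determined, up to absolute constants, how many columns a rank-$k$ approximation needs to achieve the additive guarantee of Drineas and Mahoney in each Schatten norm. In the Frobenius norm the answer is $\min\{(k/\epsilon)^{2/3},\epsilon^{-2}\}$. Two questions about the number of entries remain open.

First, reading $W$ costs $\tilde O(\epsilon^{-4})$ entries. Our column bound holds for every $n$, but this term can dominate the entry count when $n$ is small. It would be useful to know whether it can be removed, perhaps with the methods of [1].

Second, Theorem 5 loses a factor $\log n$ and covers only $p\ge2$. We do not know whether an algorithm that reads different entries in each row can beat the column bound by an unbounded factor when $n$ is very large.
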